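# A Simple Proof that Pairs with High Mutual Information Can Be Found in Subquadratic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening $N$ variables for pairwise dependence by brute force takes order $N^2$ evaluations of mutual information. The main theorem of Ferdosi, Gholami Davoodi and Mohimani states that, over an alphabet of size $k$ and for $1\le\lambda\le2$, the pairs with empirical mutual information at least $(2-\lambda)\log k$ can be found with expected complexity $O(N^\lambda\log^2N)$. In this paper, we give a short proof of this bound by means of a simpler algorithm. We sample two disjoint sets of coordinates, and each member of a pair guesses the other on one of the sets. The analysis uses one counting inequality and the concentration of sample frequencies. It needs no decision tree and no condition on the prior. For $1<\lambda<2$, it also lowers the exponent from $\lambda$ to any number above $2/(3-\lambda)$, apart from the cost of dependent pairs and of writing the output.

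## 1 Introduction

Reconstructing a gene network or fitting a graphical model often starts with a search for strongly dependent pairs of variables. When there are many variables, it is too expensive to examine every pair. Ferdosi et al. [2020, Theorem 2] state that hashing finds each pair with $I(X,Y)\ge(2-\lambda)\log k$, with probability close to one, at expected complexity $O(N^\lambda\log^2N)$.

Their argument has several layers. A decision tree is grown by accepting or pruning nodes according to three ratios of Dirichlet integrals. Stirling's formula converts these ratios into entropies. A constrained optimization problem then bounds the true positive rate, which is amplified over bands and related to mutual information.

We reach the same guarantee without these steps. Take two disjoint random sets $J,K$ of $O(\log N)$ coordinates. Each $X$ lists the words that a strongly dependent partner could show on $J$, and each $Y$ does the same on $K$. A pair is examined only when both lists contain the right word. A single inequality bounds both the length of a list and the chance that an independent word belongs to it. Sharing the guessing between the two sides saves a power of $N$, so crude estimates suffice for the rest.

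## 2 Related Work

Ferdosi et al. [2020] gave the only earlier proof of the theorem that we know. We keep their general plan of sampling coordinates, inserting each data point into several buckets, and checking the collisions. Our account of their argument follows their main text. We have not seen their supplementary appendices, and we use none of their lemmas.

Indyk and Motwani [1998] used coordinate sampling for nearest neighbor search. Dubiner [2008] and Gholami Davoodi et al. [2019] designed buckets for pairs drawn from a known joint distribution, whereas here the distribution is unknown and varies from pair to pair. Panigrahy [2006] let either the query or the data point guess the hash of the other, with the number of guesses governed by a conditional entropy. Letting each side guess on its own block of coordinates is a meet-in-the-middle device familiar for Hamming distance, for example from ball-collision decoding [Bernstein et al., 2011]. Karppa et al. [2015] find correlated pairs by fast matrix multiplication, and we do not claim that our exponent is the best available.

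Our Lemma 1 is a standard estimate from the method of types [Csiszár and Körner, 2011]. Lapidoth and Pfister [2018, Lemma 7] use a version of it for testing against independence. We include its proof. Our contribution is to combine this estimate with the two-block split, which yields the theorem directly.

## 3 Definitions

Logarithms are to base 2 unless another base is shown. The alphabet $\mathcal A$ has fixed size $k\ge2$. Implied constants may depend on $k$ and on the exponents $\lambda$ and $\mu$ below, and $N$ is assumed large.

**Definition 1 (Data Points)** *A data point is a word $X\in\mathcal A^S$. Its restriction to $J\subseteq\{1,\dots,S\}$ is written $X_J$. For a distribution $q$ on $\mathcal A$, the law of a word of $m$ independent letters drawn from $q$ is written $q^m$.*

**Definition 2 (Empirical Mutual Information)** *For $u,v\in\mathcal A^m$, the count matrix $T=T(u,v)$ has entries $T_{ab}=|\{s:u_s=a,\ v_s=b\}|$. Put $r(b)=\frac1m\sum_aT_{ab}$, and put $W_T(b\mid a)=T_{ab}/\sum_{b'}T_{ab'}$ for each letter $a$ occurring in $u$. Then*

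$$H(v)=-\frac1m\sum_{s=1}^m\log r(v_s),\qquad H(v\mid u)=-\frac1m\sum_{s=1}^m\log W_T(v_s\mid u_s),$$

$$I(u,v)=H(v)-H(v\mid u).$$

Thus $I(u,v)$ is the mutual information of the distribution $T/m$. It is symmetric in $u$ and $v$, and it is a continuous function of $T/m$. Gibbs' inequality $\sum_br(b)\log q(b)\le\sum_br(b)\log r(b)$ says that, for every distribution $q$,

$$q^m(v)\le2^{-mH(v)}.\tag{1}$$

## 4 Problem Statement and Model

The input consists of data points $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$, and the two collections may coincide. We assume $S\ge\log_kN$, as is necessary for $\mathcal A^S$ to contain $N$ distinct points. Fix $1\le\lambda\le2$ and put $\tau=(2-\lambda)\log k$. A pair is *strong* if $I(X_i,Y_j)\ge\tau$. The task is to list the strong pairs.

Our guarantee of discovery holds for every input. A model is needed only for the complexity. Call a pair $(X,Y)$ *independent* if it is generated by drawing distributions $p,q$ from some prior and then drawing $X\sim p^S$ and $Y\sim q^S$ independently. The prior is arbitrary. We assume that $(X_i,Y_j)$ is generated in this way with probability $1-d_{ij}$, and in an arbitrary way otherwise. Let

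$$D=\sum_{i,j}d_{ij},\qquad R=E(\text{number of strong pairs}).$$

So $D$ is the expected number of dependent pairs. If the two collections coincide, the diagonal contributes at most $N$ to $D$, which affects none of our bounds.

This model includes the Dirichlet and bounded density priors of Ferdosi et al. [2020]. Their complexity, given by their equations (24) and (38), charges every pair at the collision rate of an independent pair, and so corresponds to $D=0$. We keep $D$ in our bounds because dependent pairs can make the output itself quadratic.

As in their paper, a *check*, meaning one evaluation of $I$ on two data points, has unit cost. So do arithmetic operations and table lookups.

## 5 Structure of the Buckets

Fix a threshold $0<t<\tau$. The *list* of a word $u\in\mathcal A^m$ is

$$L(u)=\{v\in\mathcal A^m: I(u,v)\ge t\}.$$

Given disjoint sets of coordinates $J$ and $K$, we keep an array with one bucket for each element of $\mathcal A^{|J|}\times\mathcal A^{|K|}$. Data points are inserted as follows:

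$$\begin{aligned}X&\ \text{ goes into }(v,X_K)\ \text{ for every }v\in L(X_J),\\ Y&\ \text{ goes into }(Y_J,u)\ \text{ for every }u\in L(Y_K).\end{aligned}\tag{2}$$

The only bucket that $X$ and $Y$ can share is $(Y_J,X_K)$. They share it if and only if

$$I(X_J,Y_J)\ge t\quad\text{and}\quad I(X_K,Y_K)\ge t.\tag{3}$$

## 6 Searching for Dependent Pairs Using Lists

Algorithm 1 fills the buckets once and reports the strong pairs that meet in them.

**Algorithm 1** Matching Data Points by Two Lists

**Input:** The data points, thresholds $0<t<\tau$, and a sample size $n$.

**Output:** The strong pairs that satisfy (3).

1. Choose disjoint $J,K\subseteq\{1,\dots,S\}$ uniformly at random, with $|J|=\min(n,\lfloor S/2\rfloor)$ and $|K|=\min(n,\lceil S/2\rceil)$.
2. Compute the lists of all words of lengths $|J|$ and $|K|$ by trying every pair of words.
3. Insert the data points according to (2).
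4. In each bucket, report the pairs $(X,Y)$ that are strong.

If $S>2n$, Step 4 simply checks each pair in the bucket.

If $S\le2n$, then $J$ and $K$ cover all coordinates, and pairs can be tested in groups. In bucket $(v,u)$, group the $X$'s by $T(X_J,v)$ and the $Y$'s by $T(u,Y_K)$. Since $v=Y_J$ and $u=X_K$, these two matrices add up to $T(X,Y)$. We therefore evaluate $I$ once for each pair of nonempty groups, and report all of their pairs or none.

## 7 Complexity Analysis of Algorithm 1

The following lemma controls both the insertions and the false positives.

**Lemma 1** *For every $u\in\mathcal A^m$, every distribution $q$ on $\mathcal A$, and every $t\ge0$,*

$$P_{v\sim q^m}\big(I(u,v)\ge t\big)\le\beta(m,t):=(m+1)^{k(k-1)}\,2^{-mt}.$$

*In particular, taking $q$ uniform gives $|L(u)|\le k^m\beta(m,t)$.*

Up to powers of $n$, the work then has three parts:

- Computing the lists costs $k^{2n}$.
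- Inserting the data points costs $Nk^n2^{-nt}$.
- Checking the independent pairs that collide costs $N^22^{-2nt}$.

**Lemma 2** *The expected complexity of Algorithm 1 is at most*

$$(n+1)^{O(1)}\big(k^n+N2^{-nt}\big)^2+O(D+R).\tag{4}$$

Lemmas 1 and 2 are proved in Appendices A and B.

## 8 Theoretical Guarantees

We first show that a strong pair is unlikely to fail either test in (3). We then balance the two terms of the square in (4), and deduce the main theorem.

**Lemma 3** *For $t<\tau$ there is $\gamma=\gamma(k,t,\tau)>0$ with the following property. If $I(X,Y)\ge\tau$ and $J$ is a uniformly random set of $m$ coordinates, then*

$$P\big(I(X_J,Y_J)<t\big)\le2k^2e^{-\gamma m}.$$

**Definition 3 (Discovery)** *An algorithm discovers the strong pairs if there is a constant $c>0$ such that, on every input, it reports only strong pairs and misses any given strong pair with probability $O(N^{-c})$.*

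**Theorem 1** *Let $1<\lambda<2$ and $\mu>2/(3-\lambda)$. For suitable $t$ and $n$, Algorithm 1 discovers the strong pairs with expected complexity $O(N^\mu+D+R)$.*

Lemma 3 and Theorem 1 are proved in Appendices C and D. For $1<\lambda<2$ we have

$$\lambda-\frac2{3-\lambda}=\frac{(\lambda-1)(2-\lambda)}{3-\lambda}>0,\tag{5}$$

so Theorem 1 applies with $\mu=\lambda$. Bounding $R$ by Lemma 1 and treating the two endpoints gives the theorem of Ferdosi et al. [2020].

**Theorem 2** *Let $k\ge2$, $1\le\lambda\le2$ and $S\ge\log N$. The pairs satisfying $I(X,Y)\ge(2-\lambda)\log k$ can be discovered with expected complexity*

$$O(N^\lambda\log^2N+D).$$

*The expected number of mutual information evaluations is $O(N^\lambda+D)$.*

The proof is in Appendix E.

**Remark 1** *Ferdosi et al. state this guarantee for their tree algorithm. We attain it with a different algorithm and make no claim about their tree. The condition $S\ge\log N$ reflects the depth $\log N$ allowed for that tree. For $\log_kN\le S<\log N$, our proof gives the same bound plus $O(R)$. Any algorithm that lists each strong pair with probability at least $1/2$ has expected cost at least $R/2$, so nothing is lost in that range either.*

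**Remark 2** *After $\lceil3/c\rceil$ independent runs, a given strong pair is missed with probability $O(N^{-3})$. At a constant factor in cost, all strong pairs are therefore found simultaneously with probability $1-O(1/N)$.*

**Remark 3** *For binary data and a threshold of half a bit, Theorem 2 has exponent $3/2$, while Theorem 1 allows any exponent above $4/3$.*

## 9 Conclusion

We have shown that pairs with high mutual information can be found with one array of buckets and two random sets of coordinates. The cost is controlled by one counting inequality that holds for all marginal distributions, so the prior plays no role. The split between the two sets leaves enough room to lower the threshold by a constant, after which continuity and concentration give discovery in a single run.

## Appendix A: Proof of Lemma 1

If $T(u,v)=T$, then (1) and Definition 2 give

$$q^m(v)\le2^{-mH(v)}=2^{-mI(u,v)}\prod_{s=1}^mW_T(v_s\mid u_s).$$

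For fixed $u$ and $T$, the product on the right is a probability distribution on $v\in\mathcal A^m$. Hence the words $v$ with $T(u,v)=T$ and $I(u,v)\ge t$ have total probability at most $2^{-mt}$.

The row sums of $T$ are determined by $u$, so $T$ is specified by $k(k-1)$ entries in $\{0,\dots,m\}$. Summing over the at most $(m+1)^{k(k-1)}$ choices of $T$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

We suppress factors $(n+1)^{O(1)}$, which never multiply $D$ or $R$.

Steps 1 and 2, and a pass through the array, cost $k^{2n}$. By Lemma 1, a word of length $m\le n$ has a list of size at most $(k2^{-t})^m$. This is at most $(k2^{-t})^n$ because $t\le\log k$. So Step 3 costs $Nk^n2^{-nt}$.

Suppose $S>2n$, and consider an independent pair. Conditionally on $p,q,J,K$ and $X$, the words $Y_J$ and $Y_K$ are independent with law $q^n$, because $J$ and $K$ are disjoint. By Lemma 1, condition (3) holds with probability at most $\beta(n,t)^2$. Every pair shares at most one bucket, so Step 4 makes at most $N^2\beta(n,t)^2+D$ checks in expectation.

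Suppose $S\le2n$. Grouping costs $(n+1)^{O(1)}$ per insertion, and each bucket has at most $(n+1)^{k^2}$ groups on each side. Testing all pairs of groups in all buckets thus costs $k^{2n}$. Each strong pair is reported at most once, at expected total cost $O(R)$.

In both cases the sum of the costs is bounded by (4). ∎

## Appendix C: Proof of Lemma 3

Mutual information is uniformly continuous on the compact set of distributions on $\mathcal A^2$. Choose $\epsilon>0$ so that it changes by at most $\tau-t$ whenever every entry changes by less than $\epsilon$.

Hoeffding's inequality for sampling without replacement [Hoeffding, 1963, Theorem 1 and Section 6] states that, for any fixed $F\subseteq\{1,\dots,S\}$,

$$P\left(\left|\frac{|F\cap J|}m-\frac{|F|}S\right|\ge\epsilon\right)\le2e^{-2\epsilon^2m}.$$

Apply it to the $k^2$ sets of coordinates on which $(X,Y)$ shows a given pair of letters. Except with probability at most $2k^2e^{-2\epsilon^2m}$, the matrices $T(X_J,Y_J)/m$ and $T(X,Y)/S$ differ by less than $\epsilon$ in every entry, and then $I(X_J,Y_J)\ge t$. Take $\gamma=2\epsilon^2$. ∎

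## Appendix D: Proof of Theorem 1

Choose $\nu$ with $2/(3-\lambda)<\nu<\min(\mu,2)$, and set

$$t=\Big(\frac2\nu-1\Big)\log k,\qquad n=\Big\lceil\frac\nu2\log_kN\Big\rceil.$$

Then $0<t<\tau$, $k^n\le kN^{\nu/2}$ and $N2^{-nt}\le N^{\nu/2}$. By Lemma 2, the expected complexity is at most

$$N^\nu(\log N)^{O(1)}+O(D+R)=O(N^\mu+D+R).$$

Each of $J$ and $K$ is uniformly distributed among the sets of its size, and both sizes are at least $m_0=\lfloor\frac12\log_kN\rfloor$. By Lemma 3 and a union bound, a given strong pair fails (3) with probability at most $4k^2e^{-\gamma m_0}=O(N^{-c})$, where $c=\gamma/(2\ln k)$. Otherwise it is reported. ∎

## Appendix E: Proof of Theorem 2

**Case $1<\lambda<2$.** By (5), we may use Theorem 1 with $\mu=\lambda$. The term $R$ pays only for writing the output, so the expected number of mutual information evaluations is $O(N^\lambda+D)$.

Lemma 1 gives $R\le D+N^2\beta(S,\tau)$. The function $\beta(x,\tau)$ is decreasing for large $x$, and $S\ge\log N$. Hence

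$$R\le D+(1+\log N)^{k(k-1)}N^{2-(2-\lambda)\log k}.$$

For $k=2$, the last term is $N^\lambda(1+\log N)^2$. For $k\ge3$, its exponent of $N$ is less than $\lambda$, so it is $O(N^\lambda)$.

**Case $\lambda=2$.** Check all $N^2$ pairs.

**Case $\lambda=1$.** A strong pair has $H(X)=H(Y)=\log k$ and $H(X\mid Y)=H(Y\mid X)=0$, so $Y$ is obtained from $X$ by permuting the alphabet. Using $2N$ checks, discard every data point $Z$ with $H(Z)=I(Z,Z)<\log k$.

Let $n=\lceil\log_kN\rceil\le S$. Hash each remaining point to its first $n$ letters, renamed in order of first appearance. Check the pairs in each of the at most $k^n\le kN$ buckets. This finds every strong pair.

For an independent pair, condition on $p,q$ and $X$. At most $k!\,k^{S-n}$ words have the same hash as $X$. By (1), each such word that is not discarded equals $Y$ with probability at most $k^{-S}$. So the pair is checked with probability at most $k!/N$. The expected number of checks is $O(N+D)$, and the remaining work is $O(N\log N)$. ∎
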